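# Long-Run Variance Estimation and Inference Robust to Arbitrarily Time-Varying Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests on the mean of a series whose autoregressive root may follow any path in $[0,1]$ and whose innovations are mixing and nonstationary. The root may break at every date and may equal one over arbitrary spells, so it cannot be estimated. We show that prewhitening with the true path is nevertheless carried out, up to a negligible error, by cutting the sample where the series changes sign. Flipping the signs of the resulting blocks gives a test that is asymptotically exact uniformly over all paths. The squared block sums give a long-run variance estimator that is ratio-consistent whenever a scalar index of the path tends to zero, and a lower bound shows that no estimator can dispense with this condition. With one auxiliary statistic, the test also has the power of the known-variance test against mean shifts of arbitrary magnitude.

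## 1 Introduction

Heteroskedasticity and autocorrelation robust (HAR) tests compare a sample mean with an estimate of its long-run variance (LRV). Tests based on the kernel estimators of Newey and West (1987) and Andrews (1991) overreject under strong dependence. The usual remedies are prewhitening [Andrews and Monahan (1992)] and fixed-$b$ critical values [Kiefer and Vogelsang (2005)]. Both were designed for stationary data, and fixed-$b$ limits are not pivotal under nonstationarity [Casini (2024)]. Shifts in the mean raise a separate problem: they inflate the LRV estimate and can destroy power [Vogelsang (1999)].

Casini and Perron (2024) asked for one procedure that deals with nonstationarity, strong dependence and nonstationary alternatives together. They proposed to prewhiten and recolor the data locally in time. Their theory assumes uniformly summable autocovariances, which keeps the autoregressive root away from one, so their evidence on strong dependence comes from simulations. The underlying question is whether a test can have the following properties when the root is unrestricted:

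1. Its size is controlled uniformly over all paths of the root, including those that reach one.
2. It reduces to the usual normal test whenever the LRV can be estimated.
3. It does not lose power against large or temporary shifts in the mean.

Existing results restrict either the persistence or its variation over time. Conventional HAR tests, prewhitened or not, can have size one even over stationary AR(1) models [Preinerstorfer and Pötscher (2016), Preinerstorfer (2017)]. Müller (2014) constructed tests that are valid for a constant root arbitrarily close to one. Ibragimov and Müller (2010) and Canay, Romano and Shaikh (2017) allow heterogeneity, but need fixed subsamples to be nearly independent. Andrews and Li (2025) allow a smoothly varying root that reaches one, and Andrews, Li and Zheng (2026) allow an arbitrary initial condition. Both of these papers concern inference on the root itself.

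We answer the question affirmatively for a scalar mean, with the whole path $(a_1,\dots,a_T)\in[0,1]^T$ as a nuisance parameter. The starting point is a time-varying form of the Beveridge and Nelson (1981) decomposition. Partial sums of the data differ from partial sums of the *true* whitened and recolored innovations by a multiple of the current observation. At a sign change this observation is no larger than one innovation. Hence the ideal prewhitened partial sums are essentially observed at the sign changes, whatever the path.

Cutting a series at level crossings is an old idea. It underlies the threshold bootstrap of Park and Willemain (1999) and is related to the regenerative bootstrap of Bertail and Clémençon (2006). The closest precursor is the reflection test of Toulis (2019, Section 6.2). For time-varying autoregressive errors with independent symmetric innovations, he proposed flipping the signs of residuals between dates at which they are near zero. He noted that a full proof must deal with the random and approximate nature of the cuts. The reflection idea is thus not new. Our contributions are uniform exactness without independence or symmetry, the boundary of consistent LRV estimation, and the power theory. To our knowledge, no earlier test with nontrivial local power has been shown to control size over this class.

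Section 2 describes the model and the procedure. Section 3 gives the results on size, Section 4 those on LRV estimation and Section 5 those on power. Section 6 concludes. All proofs are in the Appendix.

## 2 The Statistical Setting

We observe

$$Y_t=\mu_t+V_t,\qquad V_t=a_tV_{t-1}+u_t,\qquad t=1,\dots,T,\tag{2.1}$$

where $\mu_t$ is nonrandom, and we test $H_0:\mu_t=0$ for all $t$. For example, $Y_t$ may be a forecast loss differential, or a moment function evaluated at a hypothesized parameter value. Every element of (2.1) may depend on $T$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm.

**Assumption 2.1.** *For constants $C_0<\infty$, $q_0>2$ and $r_0>2q_0/(q_0-2)$:*

*(i) $(a_1,\dots,a_T)\in[0,1]^T$ is nonrandom;*

*(ii) $\mathbb Eu_t=0$ and $\|u_t\|_{q_0}\le C_0$;*

*(iii) the strong mixing coefficient of $(V_0,u_1,\dots,u_T)$ at lag $k$ is at most $C_0k^{-r_0}$;*

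*(iv) $\mathrm{Var}(\sum_tb_tu_t)\ge\|b\|^2/C_0$ for all $b\in\mathbb R^T$.*

Let $\mathbf P_T$ be the set of paths and distributions that satisfy Assumption 2.1 with given constants. No smoothness in $t$ is imposed on $a_t$ or on the law of $u_t$, and $V_0$ need not have any moments. Part (iv) is the analogue of a spectral density bounded away from zero. Short-run dynamics of either sign are absorbed in $u_t$, and $a_t\equiv0$ gives the usual mixing model. Since the size results are uniform, they extend by conditioning to random paths independent of $(V_0,u)$, such as Markov-switching roots.

Let $\Pi_{s,t}=a_{s+1}\cdots a_t$, with $\Pi_{t,t}=1$. Define the recoloring weights

$$w_s=\sum_{t=s}^T\Pi_{s,t},\qquad\text{so that}\qquad w_s=1+a_{s+1}w_{s+1},\quad w_T=1,$$

and put $\bar w=\max_tw_t$. For a constant root $a<1$, $w_s$ approaches the familiar recoloring factor $(1-a)^{-1}$ as $T-s$ grows. Induction on $t$ gives

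$$\sum_{s\le t}V_s=a_1w_1V_0+\sum_{s\le t}w_su_s-(w_t-1)V_t.\tag{2.2}$$

The LRV, net of the initial condition, is therefore

$$J_T=\sigma_T^2/T,\qquad\sigma_T^2=\mathrm{Var}\Big(\sum_{t\le T}w_tu_t\Big).$$

Since $V_t^2=a_tV_{t-1}V_t+u_tV_t$ and $a_t\ge0$,

$$V_{t-1}V_t\le0\quad\Longrightarrow\quad|V_t|\le|u_t|.\tag{2.3}$$

At such a date, the last term of (2.2) is bounded by the single summand $w_t|u_t|$.

### 2.1 The Estimator and the Test

Call $t\ge2$ a *crossing* if $Y_{t-1}Y_t\le0$, and let $S_t=\sum_{s\le t}Y_s$. Choose an integer $M$, and put $K=\lceil T/M\rceil$ and $t_j=\min(jM,T)$.

**Step 1 (cutting).** For $j=0,\dots,K$, let the *cut* $\tau_j$ be the first crossing strictly after $t_j$, or $T$ if there is none. Define

$$B_0=S_{\tau_0},\qquad B_j=S_{\tau_j}-S_{\tau_{j-1}}\quad(j=1,\dots,K).$$

Several cuts may coincide, in which case some blocks are empty.

**Step 2 (LRV estimation).** Set $\widehat J_T=T^{-1}\sum_{j=1}^KB_j^2$.

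**Step 3 (sign flipping).** Let $\xi_1,\xi_2,\dots$ be independent uniform signs with law $\mathbb P^*$. The $p$-value is

$$\widehat p_T=\mathbb P^*\Big(\Big|\sum_{j=1}^K\xi_jB_j\Big|\ge\Big|\sum_{j=1}^KB_j\Big|-|B_0|\Big).\tag{2.4}$$

The term $|B_0|$ guards against a large initial condition.

### 2.2 The Block Length

We assume throughout that

$$M\to\infty,\qquad M/T^{1/3}\to0.\tag{2.5}$$

The same $M$ serves for every path. Where the series is persistent it crosses zero less often, and the blocks lengthen by themselves.

## 3 Results Under the Null Hypothesis

**Theorem 3.1.** *Suppose that $H_0$ and (2.5) hold, and let $\alpha\in(0,1)$.*

*(i) We have*

$$\limsup_{T\to\infty}\ \sup_{\mathbf P_T}\ \mathbb P(\widehat p_T\le\alpha)\le\alpha.$$

*(ii) Along every sequence in $\mathbf P_T$ with $w_1V_0/\|w\|\to_{\mathbb P}0$,*

$$\mathbb P(\widehat p_T\le\alpha)\to\alpha.$$

*In particular, this convergence is uniform over the elements of $\mathbf P_T$ with $\mathbb E|V_0|\le C_0$.*

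Thus a single $p$-value is asymptotically uniform for white noise, for a random walk, and for any pattern of movement between them. Over this class $\sigma_T$ ranges in order from $T^{1/2}$ to $T^{3/2}$. The distribution in (2.4) need not be approximately normal, or even approximately nonrandom. The proof shows instead that, after suitable grouping, the block sums are close to a vector with exactly independent signs.

With independent symmetric innovations, a conservative version is valid at every sample size. Let $\bar p_T$ be the maximum of (2.4) when $(\tau_j)$ is replaced by any nondecreasing integer vector $(k_j)$ with $t_j\le k_j\le\tau_j$.

**Proposition 3.1.** *Suppose that $H_0$ holds. In place of Assumption 2.1, let $a_t\in[0,\infty)$ be nonrandom, let $V_0,u_1,\dots,u_T$ be independent, and let each $u_t$ have a symmetric density that is nonincreasing on $[0,\infty)$. Then $\mathbb P(\bar p_T\le\alpha)\le\alpha$ for all $T$, $M$ and $\alpha$. The same holds if the block sums are formed from $z_tY_t$, with nonrandom vectors $z_t$ and any norm in (2.4).*

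This allows explosive roots, arbitrary heteroskedasticity and infinite variances. With $Y_t=y_t-z_t'\beta_0$, it gives a finite-sample test of $\beta=\beta_0$ in a regression with fixed regressors.

## 4 The Boundary of Consistent LRV Estimation

Whether $J_T$ can be estimated depends on the path through the index

$$\Lambda_T=\frac{\bar w^3}{\|w\|^2}\in(0,3].$$

**Theorem 4.1.** *Suppose that $H_0$ and (2.5) hold.*

*(i) Along every sequence in $\mathbf P_T$ with $\Lambda_T\to0$ and $w_1V_0/\|w\|\to_{\mathbb P}0$,*

$$\widehat J_T/J_T\to_{\mathbb P}1,\qquad S_T\big/\big(T\widehat J_T\big)^{1/2}\Rightarrow\mathcal N(0,1).$$

*(ii) Let $V_0=0$ and let $u_t$ be i.i.d. $\mathcal N(0,1)$. For every path $a$ with $\bar w\ge8$ there is a path $a'\in[0,1]^T$, with $\max_t|a_t-a_t'|\le8/\bar w$, such that every estimator $\widetilde J$ satisfies*

$$\max_{b\in\{a,a'\}}\mathbb P_b\left(\Big|\frac{\widetilde J}{J_T(b)}-1\Big|\ge\frac{\Lambda_T(a)}{64}\right)\ge\frac{e^{-8}}4.$$

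If $\Lambda_T\not\to0$, ratio consistency therefore fails even for someone who knows the innovation law and is told that the path is one of two. If $\Lambda_T\to0$, it is achieved by $\widehat J_T$ with no knowledge of either.

For a constant root, $\Lambda_T\to0$ is equivalent to $T(1-a)\to\infty$. Time variation produces new cases. Suppose that $a_t=1$ during $k$ separate spells of length $\ell$ and $a_t=0$ otherwise. Then $\Lambda_T\asymp\ell^3/(T+k\ell^3)$. One spell of length $T^{1/3}$, a vanishing fraction of the sample, already rules out consistent estimation, although Theorem 3.1 still applies. If instead $k\to\infty$, then $\widehat J_T$ is consistent however long the spells are.

## 5 Power Under Nonstationary Alternatives

A very large shift in the mean eliminates the crossings, and (2.4) alone may then fail to reject. Such a shift can be detected in another way. Under $H_0$, a series that keeps one sign must wander about as much as a random walk does. A shifted mean-reverting series stays within a much narrower band. Define

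$$F_T=\max_{s<t}\frac{\sum_{r=s+1}^t(Y_r-Y_{r-1})^2}{\big(\max_{s\le r\le t}Y_r-\min_{s\le r\le t}Y_r\big)^2},$$

where the maximum is over intervals $[s,t]$ on which $Y_r$ has one strict sign. An empty maximum and $0/0$ are set to zero. The *combined test* rejects if $\widehat p_T\le\alpha$ or $F_T>M$.

**Assumption 5.1.** *Assumption 2.1 holds for all $q_0$ and $r_0$, with $C_0$ depending only on $(q_0,r_0)$. Also, $M=\lfloor T^\gamma\rfloor$ for some $\gamma\in(0,1/3)$.*

**Assumption 5.2.** *We have $V_0=O_{\mathbb P}(\bar w^{1/2})$ and*

$$\mu_t=\sum_{k=1}^m\delta_k\mathbf 1\{t\in\mathcal I_k\},$$

*where the $\delta_k$ have a common sign and the $\mathcal I_k\subset\{1,\dots,T\}$ are intervals. Their minimal length $L_\mu$ satisfies $L_\mu\ge m\bar wT^{\gamma'}$ for a fixed $\gamma'>\gamma$.*

The number, dates and heights of the shifts may depend on $T$, and the heights are not bounded. Let $\lambda_T=\sum_t\mu_t/\sigma_T$, and let $z_\alpha$ be the two-sided normal critical value.

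**Theorem 5.1.** *Suppose that Assumption 5.1 holds.*

*(i) Under $H_0$, $\mathbb P(F_T>M)\to0$ uniformly. Hence Theorem 3.1 holds for the combined test over this class.*

*(ii) Under Assumption 5.2, if $|\lambda_T|\to\infty$, the power of the combined test tends to one.*

*(iii) Under Assumption 5.2, if $\Lambda_T\to0$, then for every sequence $\lambda_T$,*

$$\mathbb P\Big(|S_T|>z_\alpha\sqrt{TJ_T}\ \text{ and the combined test does not reject}\Big)\to0.$$

By part (iii), the combined test asymptotically rejects whenever the test based on the true $J_T$ does. Relative to that benchmark, robustness to all paths costs no first-order power, and power cannot collapse as the shift grows. Under weak dependence the shifts need last only $T^{\gamma'}$ periods, where $\gamma$ and $\gamma'$ may be arbitrarily small. Theorem 5.1 of Casini and Perron (2024) considers shifts lasting $T^{1/2+\zeta}$ periods.

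## 6 Conclusions

Uniformly valid HAR inference on a mean is possible with no restriction on how an autoregressive root moves within $[0,1]$. Sign changes replace the estimation step of local prewhitening. The resulting test is asymptotically exact even where the LRV cannot be estimated, and the associated estimator is consistent up to the boundary $\Lambda_T\to0$.

The theorems concern a scalar series with one nonnegative persistent root, evaluated under the null hypothesis. They do not cover several persistent roots or estimated nuisance parameters. They are first-order results and do not identify the best $M$ in small samples.

## References

Andrews, D.W.K., 1991. Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59, 817–858.

Andrews, D.W.K., Li, M., 2025. Inference in a stationary/nonstationary autoregressive time-varying-parameter model. *Quantitative Economics* 16, 823–858.

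Andrews, D.W.K., Li, M., Zheng, Y., 2026. Initial-condition-robust inference in autoregressive models. arXiv:2602.09382.

Andrews, D.W.K., Monahan, J.C., 1992. An improved heteroskedasticity and autocorrelation consistent covariance matrix estimator. *Econometrica* 60, 953–966.

Bertail, P., Clémençon, S., 2006. Regenerative block bootstrap for Markov chains. *Bernoulli* 12, 689–712.

Beveridge, S., Nelson, C.R., 1981. A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the business cycle. *Journal of Monetary Economics* 7, 151–174.

Canay, I.A., Romano, J.P., Shaikh, A.M., 2017. Randomization tests under an approximate symmetry assumption. *Econometrica* 85, 1013–1030.

Casini, A., 2024. The fixed-b limiting distribution and the ERP of HAR tests under nonstationarity. *Journal of Econometrics* 238, 105625.

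Casini, A., Perron, P., 2024. Prewhitened long-run variance estimation robust to nonstationarity. *Journal of Econometrics* 242. arXiv:2103.02235.

Edwards, R.G., Sokal, A.D., 1988. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D* 38, 2009–2012.

Esseen, C.G., 1966. On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 5, 210–216.

Goldstein, L., 2010. Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38, 1672–1689.

Ibragimov, R., Müller, U.K., 2010. t-statistic based correlation and heterogeneity robust inference. *Journal of Business and Economic Statistics* 28, 453–468.

Kiefer, N.M., Vogelsang, T.J., 2005. A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. *Econometric Theory* 21, 1130–1164.

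McLeish, D.L., 1975. A maximal inequality and dependent strong laws. *Annals of Probability* 3, 829–839.

Müller, U.K., 2014. HAC corrections for strongly autocorrelated time series. *Journal of Business and Economic Statistics* 32, 311–322.

Mykland, P., Tierney, L., Yu, B., 1995. Regeneration in Markov chain samplers. *Journal of the American Statistical Association* 90, 233–241.

Newey, W.K., West, K.D., 1987. A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55, 703–708.

Park, D., Willemain, T.R., 1999. The threshold bootstrap and threshold jackknife. *Computational Statistics and Data Analysis* 31, 187–202.

Preinerstorfer, D., 2017. Finite sample properties of tests based on prewhitened nonparametric covariance estimators. *Electronic Journal of Statistics* 11, 2097–2167.

Preinerstorfer, D., Pötscher, B.M., 2016. On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358.

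Toulis, P., 2019. Life after bootstrap: residual randomization inference in regression models. arXiv:1908.04218 (the version with this title).

Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation*. Springer.

Vogelsang, T.J., 1999. Sources of nonmonotonic power when testing for a shift in mean of a dynamic time series. *Journal of Econometrics* 88, 283–299.

# Appendix

## A Preliminaries

Fix an arbitrary sequence of elements of $\mathbf P_T$. It suffices to prove each limit statement along a further subsequence of any subsequence, so we pass to subsequences freely. Constants $C$ depend only on the constants in the assumptions. In this section $\mu_t$ is arbitrary.

We use three known inequalities.

**(K1)** [McLeish (1975, Lemma 2.1)]. If $\mathbb Eu=0$, $1\le q\le q_0$, and $\beta$ is the strong mixing coefficient between $u$ and a $\sigma$-field $\mathcal F$, then

$$\|\mathbb E(u\mid\mathcal F)\|_q\le6\beta^{1/q-1/q_0}\|u\|_{q_0}.$$

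**(K2)** Let $\mathcal L(b)$ be the law of $\sum_j\xi_jb_j$, and let $d$ be the Wasserstein-1 distance, which is subadditive under convolution. Using common signs gives $d(\mathcal L(b),\mathcal L(b'))\le\|b-b'\|$. By Goldstein (2010),

$$d\big(\mathcal L(b),\mathcal N(0,\|b\|^2)\big)\le\max_j|b_j|.$$

**(K3)** [Kolmogorov–Rogozin; see Esseen (1966)]. Let $Q_\delta(\chi)=\sup_y\mathbb P(|\chi-y|\le\delta)$. For independent $\chi_l$ and an absolute constant $C$,

$$Q_\delta\Big(\sum_l\chi_l\Big)\le C\Big[\sum_l\big(1-Q_\delta(\chi_l)\big)\Big]^{-1/2}.$$

Call $I_j=(t_{j-1},t_j]$ the $j$th *cell*, and put $w_t=0$ for $t>T$.

**Lemma A.1.** *For every path in $[0,1]^T$:*

*(i) $\|w\|^2\ge\max(T,\bar w^3/3)$, and hence $\bar w^2/\|w\|^2\le3T^{-1/3}$;*

*(ii) $\sum_j\max_{t\in I_j}w_{t+k}^2\le CM^{-1/3}\|w\|^2$ for all $k\ge0$;*

*(iii) $\sum_{s=1}^t\Pi_{s,t}^2\le2\bar w$.*

*Proof.* We have $w_t\ge1$ for $t\le T$, and $w_{t+i}\ge w_t-i$ for all $t$ and $i\geq 0$. Thus $\|w\|^2\ge\sum_{i\ge0}(\bar w-i)_+^2\ge\bar w^3/3$, which gives (i).

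For $L=\lfloor M^{1/3}\rfloor$, the same inequality gives

$$w_t^2\le2L^2+2L^{-1}\sum_{i=0}^{L-1}w_{t+i}^2.$$

Sum this over the maximizers in the shifted cells. Each index appears at most twice on the right, so the sum is at most $2KL^2+4\|w\|^2/L$. This gives (ii).

Finally, $\bar w\ge w_s\ge(t-s+1)\Pi_{s,t}$. Hence the sum in (iii) is at most $\int_0^\infty\min(1,\bar w/y)^2dy=2\bar w$. $\square$

With $\mu_0=0$, define

$$c_t=\frac{w_t}{\sigma_T},\qquad x_T=a_1c_1V_0,\qquad N_t=\sum_{s\le t}c_su_s,\qquad g_t=c_t(\mu_t-a_t\mu_{t-1}).$$

Let $R_0=x_T$ and $R_t=(w_t-1)Y_t/\sigma_T$ for $t\ge1$, so that $R_T=0$. The series $Y_t$ follows the recursion in (2.1) with innovations $u_t+\mu_t-a_t\mu_{t-1}$. Therefore (2.2) and (2.3) give

$$\frac{S_t}{\sigma_T}=x_T+N_t+\sum_{s\le t}g_s-R_t,\qquad\text{and}\qquad|R_t|\le c_t|u_t|+|g_t|\ \text{ at every cut }t.\tag{A.1}$$

Let $D_j$ be the sum of $|g_t|$ over block $j$, for $j=0,\dots,K$, and let $\bar D=\max_jD_j$. If $t_j\le s<\tau_j$, then $Y_{s+1},\dots,Y_{\tau_j-1}$ have a common sign and lie in one block. By (A.1), for that choice of sign,

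$$\pm(N_t-N_s)\ge-|R_s|-\bar D\qquad\text{for all }s\le t<\tau_j.\tag{A.2}$$

Let $\mathcal F_t=\sigma(x_T,u_1,\dots,u_t)$, with $\mathcal F_t$ trivial for $t<0$. Define the martingale $\widetilde N_t=\mathbb E(N_T\mid\mathcal F_t)$, and put $\zeta_t=|\widetilde N_t-N_t|+c_t|u_t|$. Fix $q\in(2,q_0)$ with $r_0(1/q-1/q_0)>1$.

**Lemma A.2.** *(i) $\|\sum_tb_tu_t\|_q\le C\|b\|$ for all $b$. In particular, $\sigma_T\asymp\|w\|$.*

*(ii) $\mathbb E\sum_j\max_{t\in I_j}\zeta_t^2\to0$.*

*Proof.* By (K1), $\|\mathbb E(u_t\mid\mathcal F_{t-k})\|_q\le\psi_k$ for a fixed summable sequence $(\psi_k)_{k\ge0}$. Write

$$u_t=\sum_{k\ge0}\big[\mathbb E(u_t\mid\mathcal F_{t-k})-\mathbb E(u_t\mid\mathcal F_{t-k-1})\big].$$

For fixed $k$, the brackets are martingale differences in $t$ with $L^q$ norm at most $2\psi_k$. The Burkholder and Minkowski inequalities give (i).

Next, $\|\zeta_t\|_q\le\bar c_t:=\sum_{k\ge0}\psi_kc_{t+k}$. By Cauchy–Schwarz and Lemma A.1(ii), $\sum_t\bar c_t^2\le C$ and $\sum_j\max_{I_j}\bar c_t^2\le CM^{-1/3}$. Hölder's inequality then yields

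$$\mathbb E\sum_j\max_{I_j}\zeta_t^2\le\sum_j\Big(\sum_{t\in I_j}\bar c_t^{\,q}\Big)^{2/q}\le\Big(\sum_j\max_{I_j}\bar c_t^2\Big)^{1-2/q}\Big(\sum_t\bar c_t^2\Big)^{2/q}\to0.\qquad\square$$

Put $X_j=B_j/\sigma_T$ and $\widetilde X_j=\widetilde N_{\tau_j}-\widetilde N_{\tau_{j-1}}$. The vectors $X$ and $\widetilde X$ collect the entries with $j\ge1$. A cut $t<T$ lying in $I_j$ must equal $\tau_{j-1}$, so each cell contains at most one such cut. Also $\widetilde N_T=N_T$. Thus (A.1) and Lemma A.2(ii) imply

$$\|X-\widetilde X\|+|X_0-x_T-N_{\tau_0}|\le o_{\mathbb P}(1)+C\Big(\bar D\sum_t|g_t|\Big)^{1/2}.\tag{A.3}$$

We now measure time by the clock $h_t=\sum_{s\le t}w_s^2/\|w\|^2$. By Lemma A.1(i) and (2.5), every cell has clock length at most $3MT^{-1/3}\to0$. Let $N^T\in C[0,1]$ be the linear interpolation of the points $(h_t,N_t)$.

**Lemma A.3.** *Along a subsequence, $(x_T,N^T)\Rightarrow(x,W)$ in $[-\infty,\infty]\times C[0,1]$. The process $W$ is centered Gaussian, has independent increments and is independent of $x$. Moreover $\mathbb EW(1)^2=1$ and $\mathrm{Var}(W(v)-W(v'))\asymp|v-v'|$.*

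*Proof.* Lemma A.2(i) gives $\|N^T(v)-N^T(v')\|_q\le C|v-v'|^{1/2}$. Since $q>2$, Kolmogorov's criterion gives tightness.

A clock gap of length $\varepsilon$ contains at least $\varepsilon T^{1/3}/3-2$ dates. By mixing, $x$ and the increments of $W$ over disjoint closed subintervals of $(0,1]$ are independent. Continuity extends this to adjacent intervals. A continuous process with independent increments is Gaussian. The statements about its moments follow from uniform integrability and Assumption 2.1(iv). $\square$

Thus $W$ is a Brownian motion run on a deterministic clock. All the statistics above are functions of $(x_T,N^T)$. By Skorokhod's representation we may therefore assume that the convergence is almost sure.

Let $n$ be a power of two. For $i=0,\dots,n$ define

$$j_i=\min\{j:h_{t_j}\ge i/n\},\qquad s_i=t_{j_i},\qquad v_i=h_{s_i},\qquad\kappa_i=\tau_{j_i}.$$

Then $v_i\ge i/n$ and $v_i\to i/n$. The $i$th *group* consists of the blocks $j_{i-1}<j\le j_i$. Its martingale increment is $\widetilde U_i=\widetilde N_{\kappa_i}-\widetilde N_{\kappa_{i-1}}$. Call a quantity *negligible* if $\lim_{n\to\infty}\limsup_{T\to\infty}\mathbb P(|\cdot|>\varepsilon)=0$ for every $\varepsilon>0$.

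**Lemma A.4.** *We have $\mathbb E\|\widetilde X\|^2\le1$ and $\mathbb E\|\widetilde U\|^2\le1$. Both $\|\widetilde X\|^2-\|\widetilde U\|^2$ and $d(\mathcal L(\widetilde X),\mathcal L(\widetilde U))$ are negligible.*

*Proof.* The cuts are stopping times, so the moment bounds follow from optional sampling. Let

$$\omega=\max_i\ \max_{s_{i-1}\le s,t\le s_i}|\widetilde N_t-\widetilde N_s|.$$

This is negligible by Lemmas A.2(ii) and A.3. If $j_{i-1}\le j\le j_i$, then either $\tau_j\in[s_{i-1},s_i]$ or $\tau_j=\kappa_i$.

For $j$ in group $i$, put $H_j=\widetilde N_{\tau_{j-1}}-\widetilde N_{\kappa_{i-1}}$. This is $\mathcal F_{\tau_{j-1}}$-measurable, and $|H_j|\le\omega$ whenever block $j$ is nonempty. Hence, on $\{\omega\le\varepsilon\}$,

$$\|\widetilde U\|^2-\|\widetilde X\|^2=2\sum_jH_j\mathbf 1\{|H_j|\le\varepsilon\}\widetilde X_j.$$

The right side has second moment at most $4\varepsilon^2$. So the difference of the squared norms is negligible.

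Let $\ell_i$ be the entry of $\widetilde X$ for the last nonempty block of group $i$, or zero if there is none. Then $|\widetilde U_i-\ell_i|\le\omega$, and the other entries in the group are at most $\omega$ in absolute value. Remove from $\widetilde U$ the entries with $|\widetilde U_i|>\sqrt\omega$, and remove the corresponding $\ell_i$ from $\widetilde X$. The two removed vectors differ in norm by at most $\sqrt\omega\,\|\widetilde U\|$. The two remaining vectors have entries bounded by $\sqrt\omega+\omega$, and their norms differ negligibly by the previous paragraph. Apply (K2) to the removed parts and to the remaining parts. $\square$

## B Proofs of the Results in Section 3

In this section $\mu_t=0$, so $\bar D=0$.

### B.1 Proof of Theorem 3.1

We construct a Gaussian version of the series that has exact zeros. Put $\pi_t=1-1/w_t\in[0,1)$. Given $x\in\mathbb R$ and $f\in C[0,1]$ with $f(0)=0$, let $G$ be the right-continuous step function with $G(0)=0$ and jumps at the points $h_t$ determined by

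$$G(h_t)=\pi_tG(h_{t-1})+(1-\pi_t)\big(x+f(h_t)\big).$$

Put $Z=x+f-G$. Between the points $h_t$, $Z$ moves with $f$, and $Z(h_t)=\pi_tZ(h_t-)$. The jump of $G$ at $h_t$ is $Z(h_t-)/w_t$. In particular, $Z(1)=0$, the zero set of $Z$ is closed, and $Z$ cannot change sign without vanishing. For the input $(x_T,N^T)$, induction gives $G(h_t)=S_t/\sigma_T$ and $Z(h_t)=R_t$.

We need three further properties.

**(F1)** The map $(x,f)\mapsto Z$ is linear, and $|Z(v)|\le2\sup_{y\le v}|x+f(y)|$. The path of $Z$ after $v$ is a linear function of $Z(v)$ and the later increments of $f$.

**(F2)** If $f-f(v)$ takes both values $\pm|Z(v)|$ on $[v,v']$, then $Z$ has a zero in $[v,v']$.

**(F3)** Let $v\le h_t$. If $x+f\ge0$ on $[0,h_t]$ and $x+f\ge b\ge0$ on $[v,h_t]$, then $G(h_t)\ge b(1-e^{-(h_t-v)/3})$.

The bound in (F1) holds because $G$ is a convex combination of zero and past values of $x+f$. For (F2), if $Z>0$ on $[v,v']$, then $G$ is nondecreasing there, so $0<Z\le Z(v)+f-f(v)$, a contradiction. The negative case is symmetric. For (F3), iterate $b-G(h_s)\le\pi_s(b-G(h_{s-1}))$ over the dates $s\geq1$ with $v\le h_s\le h_t$, and use

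$$\pi_s\le e^{-1/w_s}\le e^{-(h_s-h_{s-1})/3},$$

which follows from Lemma A.1(i).

On $\{|x|<\infty\}$, let $(G,Z)$ from now on correspond to the input $(x,W)$. It still depends on $T$ through the weights. Let $\rho_i$ be the first zero of $Z$ in $[v_i,1]$, and set

$$U_0=x+W(\rho_0),\qquad U_i=W(\rho_i)-W(\rho_{i-1}),\qquad U=(U_1,\dots,U_n).$$

**Lemma B.1.** *On $\{|x|<\infty\}$:*

*(i) conditionally on $x$, the law of $U$ is invariant under all sign changes of its coordinates;*

*(ii) for fixed $n$ and $i$, $h_{\kappa_i}-\rho_i\to_{\mathbb P}0$.*

*Proof.* (i) Reflect the increments of $W$ after the stopping time $\rho_{i-1}$. This preserves the law of $(x,W)$. Since $Z(\rho_{i-1})=0$, (F1) shows that $Z$ is replaced by $-Z$ after that time. Hence every $\rho_l$ is unchanged, and exactly the coordinates $U_i,\dots,U_n$ are multiplied by $-1$. These transformations generate all sign changes.

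(ii) Fix $\varepsilon,\delta>0$ and let $\theta=\inf\{v\ge v_i:|Z(v)|\le\varepsilon\}$. Clearly $\theta\le\rho_i$. By (F1), $\max_t|Z(h_t)-R_t|\to0$. By (A.1) and Lemma A.2(ii), $R_{\kappa_i}=o_{\mathbb P}(1)$. So $\theta\le h_{\kappa_i}$ with probability tending to one.

If $\theta\ge1-\delta$, both $\rho_i$ and $h_{\kappa_i}$ are at most $\theta+\delta$. Otherwise, by the strong Markov property, $W-W(\theta)$ takes both values $\pm2\varepsilon$ on $[\theta,\theta+\delta]$, except with probability at most $C\varepsilon/\sqrt\delta$. On that event, (F2) gives $\rho_i\le\theta+\delta$.

Suppose that on the same event $h_{\kappa_i}>\theta+\delta$. Take $s$ with $h_s\le\theta<h_{s+1}$. Then $s_i\le s<\kappa_i$. Since $Z(h_s)=Z(\theta)-W(\theta)+W(h_s)$, we have $|R_s|\le\varepsilon+o(1)$. As $N^T\to W$ uniformly, $N_t-N_s$ takes values at least $2\varepsilon-o(1)$ and at most $-2\varepsilon+o(1)$ for $s\le t<\kappa_i$. This contradicts (A.2) for large $T$. Therefore

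$$\limsup_T\mathbb P\big(|x|<\infty,\ |h_{\kappa_i}-\rho_i|>\delta\big)\le C\varepsilon/\sqrt\delta.$$

Let $\varepsilon\to0$. $\square$

A randomization $p$-value is discontinuous at ties, so closeness to $U$ is not yet enough. The next lemma shows that either the allowance $|B_0|$ in (2.4) absorbs the approximation error, or near-ties are rare. Write $Q_\delta^*$ for the concentration function of $\mathcal L(U)$.

**Lemma B.2.** *(i) On $\{0<|x|<\infty\}$, $\liminf_T|U_0|>0$ almost surely.*

*(ii) $\lim_{\delta\to0}\limsup_n\limsup_T\mathbb E[Q_\delta^*\mathbf 1\{x=0\}]=0$.*

*Proof.* (i) By symmetry take $x>0$. Choose $y>0$ such that $x+W\ge x/2$ on $[0,2y]$. If $\rho_0\le2y$, then $U_0\ge x/2$. Otherwise, use that $G$ is nondecreasing on $[0,\rho_0]$ and $U_0=G(\rho_0)$. For large $T$ there is some $h_t\in[y,2y]$, and (F3) gives $U_0\ge(x/2)(1-e^{-y/3})$.

(ii) For a dyadic number $y=i/n$, write $v(y)=v_i$ and $\rho(y)=\rho_i$. These do not depend on the representation of $y$. Fix an integer $L$. Starting from $y_L=1$, choose dyadic numbers $y_L>\dots>y_0>0$ such that, for large $T$,

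$$\mathbb P\big(x=0,\ \rho(y_{l-1})>y_l/2\big)\le L^{-2}.\tag{B.1}$$

This is possible by (F1) and (F2). Indeed, with probability tending to one as $y\downarrow0$, $W$ passes beyond both levels $\pm3\sup_{[0,2y]}|W|$ during $[2y,y_l/2]$.

Fix $l$, and write $y=y_l$, $v=v(y)$ and $\rho=\rho(y)$. Decompose $W=W^\circ+\Delta f$, where

$$\Delta=W(y)-W(y/2),\qquad f(\cdot)=\mathrm{Cov}(W(\cdot),\Delta)/\mathrm{Var}(\Delta).$$

Then $\Delta$ is independent of $(x,W^\circ)$. The function $f$ is nondecreasing, vanishes on $[0,y/2]$ and equals one on $[y,1]$. Hold $(x,W^\circ)$ fixed and vary $\Delta$. We make three observations.

- $G(v)$ is affine in $\Delta$. By (F3), its slope is at least $f(3y/4)(1-e^{-y/12})>0$.
- $Z(v)$ is nondecreasing in $\Delta$, because that slope is at most $1=f(v)$. The increments of $W$ after $v$ do not change.
- $G(\rho)-G(v)=\sum_{v<h_t\le\rho}Z(h_t-)/w_t$ is nondecreasing in $Z(v)$. It has the same weak sign as $Z(v)$. Moving $Z(v)$ away from zero moves the path before $\rho$ weakly away from zero and can only delay $\rho$.

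Hence $x+W(\rho)=G(\rho)$ increases in $\Delta$ at a rate bounded below uniformly in $T$. The event $\{\rho(y_{l-1})\le y_l/2\}$, and the value of $W(\rho(y_{l-1}))$ on it, are determined by $(x,W^\circ)$. Put $\Gamma_l=W(\rho(y_l))-W(\rho(y_{l-1}))$. Since $\Delta$ has a bounded density, (B.1) gives

$$\mathbb P\big(x=0,\ |\Gamma_l|\le\sqrt\delta\big)\le L^{-2}+C_L\sqrt\delta,$$

where $C_L$ does not depend on $T$, $n$ or $\delta$.

Take $n$ so large that every $y_l$ is a multiple of $1/n$. The entries of $U^{(l)}=(U_i:y_{l-1}<i/n\le y_l)$ sum to $\Gamma_l$. By Lemma B.1(i) and Chebyshev's inequality,

$$\mathbb P\big(x=0,\ \|U^{(l)}\|\le4\delta,\ |\Gamma_l|>\sqrt\delta\big)\le16\delta.$$

So, on $\{x=0\}$, all $L$ norms $\|U^{(l)}\|$ exceed $4\delta$ outside an event of probability at most $L^{-1}+L(C_L\sqrt\delta+16\delta)$.

If $\|b\|>4\delta$, the Paley–Zygmund inequality shows that $\mathcal L(b)$ gives mass at least $3/32$ to each of $[2\delta,\infty)$ and $(-\infty,-2\delta]$. Its concentration function at $\delta$ is then at most $29/32$. By (K3), $Q_\delta^*\le CL^{-1/2}$ outside the exceptional event. Let $\delta\to0$ and then $L\to\infty$. $\square$

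*Proof of Theorem 3.1.* On $\{|x|=\infty\}$, (A.3) gives $|X_0|\to_{\mathbb P}\infty$, while $\sum_{j\ge1}X_j=N_T-N_{\tau_0}+R_{\tau_0}=O_{\mathbb P}(1)$. There $\widehat p_T=1$ with probability tending to one.

On $\{|x|<\infty\}$, Lemma B.1(ii) gives $\widetilde U-U\to_{\mathbb P}0$ for fixed $n$. Combining this with (A.1), (A.3) and Lemma A.4, the quantities

$$d(\mathcal L(X),\mathcal L(U)),\qquad\sum_{j\ge1}X_j-\sum_{i\ge1}U_i,\qquad X_0-U_0$$

are negligible. Define $p(y)=\mathbb P^*(|\sum_{i\ge1}\xi_iU_i|\ge|\sum_{i\ge1}U_i|+y)$. For fixed $\delta>0$, outside an event whose probability vanishes as $T\to\infty$ and then $n\to\infty$,

$$p(\delta-|U_0|)-\delta\le\widehat p_T\le p(-\delta-|U_0|)+\delta.\tag{B.2}$$

By Lemma B.1(i), given $x$ and $|U_1|,\dots,|U_n|$, the variable $|\sum_{i\ge1}U_i|$ has the $\mathbb P^*$-law of $|\sum_{i\ge1}\xi_iU_i|$. The atoms of this law have mass at most $2Q_\delta^*$. Hence, for $\beta\in[0,1]$,

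$$\beta-2Q_\delta^*\le\mathbb P\big(p(0)\le\beta\ \big|\ x,|U_1|,\dots,|U_n|\big)\le\beta.\tag{B.3}$$

When $|U_0|\ge\delta$, (B.2) gives $\widehat p_T\ge p(0)-\delta$. Letting $\delta\to0$, Lemma B.2(i) and (B.3) yield

$$\limsup_T\mathbb P(\widehat p_T\le\alpha,\ 0<|x|<\infty)\le\alpha\,\mathbb P(0<|x|<\infty).$$

When $x=0$ we have $\rho_0=0$ and $U_0=0$, so (B.2) gives $|\widehat p_T-p(0)|\le\delta+2Q_\delta^*$. Lemma B.2(ii) and (B.3) yield

$$\mathbb P(\widehat p_T\le\alpha,\ x=0)\to\alpha\,\mathbb P(x=0).$$

Adding the three cases proves part (i). Under the condition of part (ii), $x=0$ almost surely. That condition holds if $\mathbb E|V_0|\le C_0$, by Lemma A.1(i). $\square$

### B.2 Proof of Proposition 3.1

We use auxiliary marks, in the spirit of Edwards and Sokal (1988) and Mykland, Tierney and Yu (1995). Let $f_t$ be the density of $u_t$, and put

$$\phi_t=f_t(V_t-a_tV_{t-1}),\qquad\underline\phi_t=f_t(|V_t|+a_t|V_{t-1}|)\le\phi_t.$$

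Given $V_0,\dots,V_T$, mark each date $t$ independently with probability $\underline\phi_t/\phi_t$. Every crossing is marked, because $\underline\phi_t=\phi_t$ there. Given $V_0$, the joint density of the series and the marks is

$$\prod_{t\text{ marked}}\underline\phi_t\ \prod_{t\text{ unmarked}}(\phi_t-\underline\phi_t).$$

Each factor is unchanged if both $V_{t-1}$ and $V_t$ change sign. A marked factor is also unchanged if only one of them does. So the density is invariant under changing the sign of $(V_t,\dots,V_T)$ at any marked date $t$.

Let $k_j+1$ be the first marked date after $t_j$, with $k_j=T$ if there is none. Then $(k_j)$ is nondecreasing and $t_j\le k_j\le\tau_j$. Given the marks, the law of the block sums with $j\geq1$ formed from $(k_j)$ is invariant under all sign changes, with or without the weights $z_t$. Their ordinary randomization $p$-value is therefore valid, and it is at most $\bar p_T$. $\square$

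## C Proofs of the Results in Section 4

The next lemma allows a nonzero mean, for use in Section D. Convergence "on $E_T$" means that the error multiplied by $\mathbf 1_{E_T}$ tends to zero in probability. Let $\Phi$ be the standard normal distribution function.

**Lemma C.1.** *Suppose that $\Lambda_T\to0$, $x_T\to_{\mathbb P}0$, $\bar w\max_t|\mu_t|/\sigma_T\to0$ and $\sum_t|g_t|=O(1)$. Suppose also that $\bar D\to0$ on events $E_T$. Then, on $E_T$,*

$$\|X\|\to1,\qquad\widehat p_T-2\Phi(-|S_T|/\sigma_T)\to0.$$

*Proof.* For a nonrandom date $s\ge1$,

$$R_s=x_T\prod_{t\le s}\pi_t+\frac{w_s-1}{\sigma_T}\Big(\sum_{t\le s}\Pi_{t,s}u_t+\mu_s\Big).$$

By Lemmas A.1(iii) and A.2(i), the part involving $u$ has variance at most $C\Lambda_T$. Thus $R_{s_i}=o_{\mathbb P}(1)$ for every $i$, including $i=0$.

For $i<n$, $W-W(i/n)$ takes both signs immediately after $i/n$. So (A.2) with $s=s_i$ forces $h_{\kappa_i}\to i/n$ on $E_T$. The case $i=n$ is trivial. It follows that, on $E_T$, $X_0\to0$ and $\widetilde U_i\to W(i/n)-W((i-1)/n)$.

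These limits are independent normal variables whose variances are at most $C/n$ and sum to one. As $n\to\infty$, their sum of squares tends to one and their largest absolute value tends to zero, in probability. By Lemma A.4, (A.3) and (K2), $\|X\|\to1$ and $d(\mathcal L(X),\mathcal N(0,1))\to0$ on $E_T$. Since $\Phi$ is continuous, the statement about $\widehat p_T$ follows. $\square$

*Proof of Theorem 4.1.* For part (i), apply Lemma C.1 with $\mu_t=0$ and $E_T$ the whole space. Note that $\widehat J_T/J_T=\|X\|^2$ and $S_T/\sigma_T=x_T+N_T\Rightarrow\mathcal N(0,1)$.

For part (ii), we have $TJ_T=\|w\|^2$. Choose $t^*$ with $w_{t^*}=\bar w$, and let $k=\lfloor\bar w/4\rfloor\ge\bar w/8$. Since $\bar w\le T-t^*+1$, we have $t^*+2k\le T$. Define $a_t'=(1-1/k)a_t$ for $t^*+k<t\le t^*+2k$, and $a_t'=a_t$ otherwise. Then $w_s'\le w_s$ for all $s$. By Lemma A.1(iii),

$$\mathrm{KL}(\mathbb P_{a'}\,\|\,\mathbb P_a)=\frac12\sum_t(a_t-a_t')^2\,\mathbb E_{a'}V_{t-1}^2\le\frac{\bar w}k\le8.$$

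For $t^*\le s\le t^*+k$ we have $w_s\ge\bar w/2$ and

$$w_s-w_s'\ge(1-e^{-1})\sum_{t\ge t^*+2k}\Pi_{t^*,t}\ge(1-e^{-1})(\bar w-2k)\ge\bar w/4.$$

There are at least $\bar w/4$ such dates, so $\|w\|^2-\|w'\|^2\ge\bar w^3/32$. That is,

$$J_T(a')\le\big(1-\Lambda_T(a)/32\big)J_T(a).$$

The two events $\{|\widetilde J/J_T(b)-1|<\Lambda_T(a)/64\}$, $b\in\{a,a'\}$, are therefore disjoint. The result follows from the inequality $\mathbb P_a(A^c)+\mathbb P_{a'}(A)\ge\frac12e^{-\mathrm{KL}}$, valid for every event $A$ [Tsybakov (2009, Lemma 2.6)]. $\square$

## D Proofs of the Results in Section 5

**Lemma D.1.** *Suppose that Assumption 5.1 holds, and fix $\varepsilon>0$. With probability tending to one uniformly, every interval $I\subset\{1,\dots,T\}$ has the following properties:*

*(a) $|\sum_{t\in I}u_t|\le T^\varepsilon|I|^{1/2}$;*

*(b) if $|I|\ge T^{2\varepsilon}$, there are subintervals $I^\pm\subset I$ with $\pm\sum_{t\in I^\pm}u_t\ge T^{-\varepsilon}|I|^{1/2}$.*

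*Proof.* Lemma A.2(i) now holds for every $q$. Markov's inequality and a union bound give (a).

For any interval $I'$, the variable $\chi=|I'|^{-1/2}\sum_{I'}u_t$ has mean zero, variance bounded below and a bounded fourth moment. So $\mathbb E\chi_+=\mathbb E\chi_-$ is bounded below. By the Paley–Zygmund inequality, $\mathbb P(\pm\chi\ge c)\ge c$ for a fixed $c>0$.

Let $k=\lceil T^\varepsilon\rceil$, and take $2k$ consecutive subintervals of $I$ of length $\lfloor|I|/(2k)\rfloor$. For large $T$ this length is at least $|I|/(8T^\varepsilon)\ge T^\varepsilon/8$. Using every second subinterval and the mixing condition, the probability that none has $\chi\ge c$ is at most

$$(1-c)^k+kC_0(T^\varepsilon/8)^{-r_0}.$$

This is $o(T^{-2})$ when $r_0$ is large, and the same bound holds for $-\chi$. A union bound gives (b), since $c(8T^\varepsilon)^{-1/2}\ge T^{-\varepsilon}$ for large $T$. $\square$

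*Proof of Theorem 5.1.* We work on the event of Lemma D.1, with $4\varepsilon<\gamma$. For parts (ii) and (iii) we also take $10\varepsilon<\gamma'-\gamma$.

*Part (i).* Suppose that $V_r>0$ on $[s,t]$; the negative case is symmetric. Let $L=t-s$, and let $\varrho$ be the range of $V$ on $[s,t]$. The ratio in the definition of $F_T$ is at most $L$, so we may assume $L\ge T^{2\varepsilon}$.

Write $V_r-V_{r-1}=u_r-b_r$, where $b_r=(1-a_r)V_{r-1}\ge0$. Summing over the interval $I^-\subset(s,t]$ from (b) gives

$$\varrho\ge T^{-\varepsilon}\sqrt L.\tag{D.1}$$

By (a), $|u_r|\le T^\varepsilon$ and $\sum_{s<r\le t}b_r\le T^\varepsilon\sqrt L+\varrho$. Therefore

$$\Big(\sum_{s<r\le t}(V_r-V_{r-1})^2\Big)^{1/2}\le2T^\varepsilon\sqrt L+\varrho\le3T^{2\varepsilon}\varrho.$$

Thus $F_T\le9T^{4\varepsilon}\le M$ for large $T$, whatever the path and the initial condition.

*Parts (ii) and (iii).* We first show that all blocks are short unless $F_T>M$. By Lemmas A.1(iii) and A.2(i), and the condition on $V_0$,

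$$\max_t|V_t|\le\bar w^{1/2}T^\varepsilon$$

with probability tending to one. Let $E_T$ be the intersection of this event, the event of Lemma D.1 and $\{F_T\le M\}$.

Put $\ell=\lceil T^{2\varepsilon}\rceil$, and let $\varrho$ be the range of $V$ over a window $[s,s+\ell]$. If $V$ has one weak sign there, the argument for (D.1) gives $\varrho\ge1$. Otherwise $|V_r|\le\varrho$ throughout the window. Then $|u_r|\le2\varrho$ for $s<r\le s+\ell$, and (b) gives $\varrho\ge1/(2\ell)$. In both cases, the squared increments of $V$ in the window sum to at least $\varrho^2/\ell\ge1/(4\ell^3)$.

Now suppose that $\mu$ is constant and $Y$ has one strict sign on $[s,s+L]$. On $E_T$,

$$M\ge F_T\ge\frac{\lfloor L/\ell\rfloor}{16\,\ell^3\,\bar w\,T^{2\varepsilon}},$$

so $L+1\le CM\bar wT^{10\varepsilon}$. The mean has at most $2m+1$ intervals of constancy. Hence, on $E_T$, every run of one sign, and therefore every block, has length at most

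$$CmM\bar wT^{10\varepsilon}=o(L_\mu).\tag{D.2}$$

Next we bound the drift. For $t\ge2$ we have $w_t(1-a_t)=1+w_t-w_{t-1}\ge0$, and this expression telescopes. Each of the two ends of $\mathcal I_k$ adds a term of size at most $|\delta_k|\bar w$. So, for every interval $I$,

$$\sum_{t\in I}|g_t|\le\sigma_T^{-1}\sum_k|\delta_k|\big(|I\cap\mathcal I_k|+3\bar w\big).$$

Because the $\delta_k$ have a common sign, $\sum_k|\delta_k||\mathcal I_k|=\sigma_T|\lambda_T|$. Together with (D.2) and $\bar w=o(L_\mu)$, this gives

$$\sum_t|g_t|\le4|\lambda_T|,\qquad\frac{\bar w\max_t|\mu_t|}{\sigma_T}\le o(1)|\lambda_T|,\qquad\bar D\le o(1)|\lambda_T|\ \text{ on }E_T.\tag{D.3}$$

Also, $x_T=O_{\mathbb P}(\Lambda_T^{1/2})=O_{\mathbb P}(1)$ and $S_T/\sigma_T=x_T+N_T+\lambda_T$.

Suppose that $|\lambda_T|\to\infty$. By (A.3), (D.3) and Lemma A.4, $(\|X\|+|X_0|)/|\lambda_T|\to0$ on $E_T$. Chebyshev's inequality under $\mathbb P^*$ gives

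$$\widehat p_T\le\frac{\|X\|^2}{\big(|S_T|/\sigma_T-2|X_0|\big)^2}\to0\qquad\text{on }E_T.$$

Outside $E_T$ we have $F_T>M$, except on an event of vanishing probability. This proves part (ii).

For part (iii), pass to a subsequence along which $\lambda_T$ converges in $[-\infty,\infty]$. Part (ii) covers an infinite limit. If the limit $\lambda$ is finite, (D.3) verifies the conditions of Lemma C.1. Then $\widehat p_T-2\Phi(-|S_T|/\sigma_T)\to0$ on $E_T$. Since $S_T/\sigma_T\Rightarrow\mathcal N(\lambda,1)$, which has no atoms,

$$\mathbb P\big(E_T,\ |S_T|>z_\alpha\sigma_T,\ \widehat p_T>\alpha\big)\to0.$$

Outside $E_T$ the combined test again rejects, except on an event of vanishing probability. $\square$
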